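# The cost of step-resolved data attribution across loop horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-Decomposed Influence (SDI; Kaissis et al., 2026) distributes the influence of a training example over the iterations of a looped model. Each trajectory refers to one loop horizon, and recomputing it for all horizons up to $T$ takes $\Theta(T^2)$ Jacobian products. We determine how far this can be reduced with black-box access to the Jacobians, for a fixed training gradient at one checkpoint.

If the relative error guarantee of sketched SDI is retained, quadratic cost is necessary. For additive error $\varepsilon$ per entry, with unit-bounded perturbations and read-out gradients, the answer depends sharply on stability. Non-expansive loops cost $\Theta(T/\varepsilon^2)$. If products of consecutive Jacobians may have norm $1+\delta$, for any fixed $\delta\in(0,1]$, the cost becomes $\Theta(T\log T/\varepsilon^2)$. Both rates hold for large $T$ and $T^{-1/6}\le\varepsilon\le\delta/8$. The logarithmic lower bound is our main result. It covers adaptive, biased algorithms with unlimited memory, even when only the signs of the large influences are required.

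## 1 Introduction

A looped transformer applies one block repeatedly, and the number of repetitions $\tau$ can be chosen at test time. Kaissis et al. (2026) refine TracIn (Pruthi et al., 2020) for such models by assigning an influence score to each step $t\le\tau$. Their sketch avoids materialising per-example gradients, but the scores still come from backpropagation through time (BPTT). They list the expense of long recurrences among the method's limitations.

**Why all horizons?** The influence at step $t$ depends on where the loop stops. One more iteration can change every earlier score, so their Nanochat study recomputes SDI at each horizon. They also suggest using SDI to decide when to halt, which calls for a new trajectory after every iteration. Both uses lead to a triangular table indexed by step and horizon. Filling it up to horizon $T$ by BPTT takes $T(T-1)/2$ Jacobian products. The backward passes all use the same Jacobians, so we ask how much of their work can be shared.

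**Contributions.** We establish the following in the black-box model of Section 2.

- **A tight logarithmic lower bound.** Suppose that no stretch of the loop amplifies a perturbation by more than $1+\delta$. For large $T$ and $T^{-1/6}\le\varepsilon\le\delta/8$, estimating the normalised table to error $\varepsilon$ takes $\Omega(\delta^2T\log T/\varepsilon^2)$ products (Theorem 1). A dyadic scheme matches this for fixed $\delta$ (Proposition 2).
- **The exact stability threshold.** At $\delta=0$ the logarithm disappears. An unbiased estimator that never revisits an earlier step uses $O(T/\varepsilon^2)$ products (Theorem 2). This is optimal for $T^{-1/2}\le\varepsilon\le1/2$ (Proposition 3a).
- **A barrier for the original guarantee.** The relative error bound of Kaissis et al. (2026, Lemma 1) cannot be obtained at all horizons with $o(T^2)$ products, even for non-expansive loops (Proposition 3b).

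## 2 Background

**Looped models and SDI.** Fix a checkpoint $w$, a test example, and the gradient $g$ of a training example or group of examples. The test computation is $h_t=F(h_{t-1};w)\in\mathbb R^n$, with any input injection absorbed into $F$. Let $J_t$ and $B_t$ be the derivatives of $F$ at step $t$ with respect to the state and the weights. Let $\lambda_\tau$ be the gradient with respect to $h_\tau$ of the loss read out at horizon $\tau$. Put
$$P_{\tau,t}=J_\tau\cdots J_{t+1},\qquad P_{t,t}=I,\qquad v_t=B_tg .$$
The step-$t$ gradient at horizon $\tau$ is $\phi_t^{(\tau)}=B_t^\top P_{\tau,t}^\top\lambda_\tau$. Up to its learning rate, the checkpoint's contribution to SDI is
$$\mathcal I(t,\tau)=\langle g,\phi_t^{(\tau)}\rangle=\langle\lambda_\tau,P_{\tau,t}v_t\rangle . \tag{1}$$
We hold $g$ fixed as the test horizon varies. Unmarked norms are Euclidean or operator norms.

**Jacobian products.** An algorithm receives $g$ and all $B_t,\lambda_\tau$ for free. A *product* returns $J_tz$ or $J_t^\top z$ for a step $t$ and a vector $z$ of its choice. These are the operations that forward- and reverse-mode differentiation supply. Choices may be adaptive and random, and exact arithmetic and memory are free. The *cost* on a class of instances is the supremum over that class of the expected number of products.

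## 3 All-horizon SDI

**Definition 1 (SDI table).** The *SDI table* is $(\mathcal I(t,\tau))_{1\le t\le\tau\le T}$. An instance is *$C$-stable* if all $\|v_t\|,\|\lambda_\tau\|\le1$ and $\|P_{\tau,t}\|\le C$ for $0\le t\le\tau\le T$. We call $1$-stable instances *non-expansive*. An algorithm is *$\varepsilon$-accurate* on a class if $\mathbb E(\widehat{\mathcal I}(t,\tau)-\mathcal I(t,\tau))^2\le\varepsilon^2$ for every entry of every instance in it.

**Weight tying.** Our lower bounds prescribe the matrices $J_t$ directly. They nevertheless apply to loops with one shared body, even if that body can be differentiated away from the trajectory.

**Proposition 1.** Every sequence $(J_t,v_t,\lambda_t)_{t\le T}$ has the same table as a smooth weight-tied loop with one trainable parameter and $g=1$. The construction preserves $C$-stability. An evaluation, Jacobian-vector product or vector-Jacobian product of its body, at any point, can be simulated with one product of the original sequence.

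*Proof.* Add a clock $\kappa\in\mathbb R^{T+1}$ with basis $e_0,\dots,e_T$. Let $\mathsf S$ be the shift $e_t\mapsto e_{t+1}$, with $\mathsf Se_T=0$. Choose smooth gates $\chi_t$ with disjoint supports such that $\chi_t=1$ near $e_{t-1}$. Define
$$F(\kappa,y;w)=\Big(\mathsf S\kappa,\ \sum_t\chi_t(\kappa)(J_ty+wv_t)\Big),$$
with loss $\log\big(1+\exp(2\sum_t\kappa_t\langle\lambda_t,y\rangle)\big)$.

At $w=0$, starting from $(e_0,0)$, the states are $(e_t,0)$. The state Jacobians are $\operatorname{diag}(\mathsf S,J_t)$, the weight derivatives are $(0,v_t)$, and the loss gradients are $(0,\lambda_\tau)$. This gives the first two claims.

At any point at most one gate is active. Evaluation and forward differentiation therefore apply one $J_t$ to one vector. Reverse differentiation with cotangent $z$ needs only $J_t^\top z$, since $\langle z,J_ty\rangle=\langle J_t^\top z,y\rangle$. ∎

**Stable loops.** Our main result is that even deciding whether a step is helped or harmed requires superlinear work.

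**Theorem 1.** There are absolute constants $c_0,T_0>0$ with the following property. Let $T\ge T_0$, $0<\delta\le1$ and $T^{-1/6}\le\varepsilon\le\delta/8$. Suppose that, on every $(1+\delta)$-stable instance of dimension at most $T$, an algorithm outputs a sign for each entry. Suppose also that each entry with $|\mathcal I(t,\tau)|\ge2\varepsilon$ receives its correct sign with probability at least $2/3$. Then the algorithm has cost at least
$$c_0\,\delta^2\,\frac{T\log T}{\varepsilon^2}.$$
In particular, this bound holds for every $\varepsilon$-accurate algorithm.

*Proof.* Section 4 constructs the instances, and Appendix C analyses them. ∎

Success is required of each entry separately, so the logarithm does not come from a union bound over the table. A matching algorithm follows by combining Gaussian probes with the standard dyadic scheme for interval products (see Alon and Schieber, 1987).

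**Proposition 2.** On $C$-stable instances, $2mT\log_2T$ products suffice to estimate every entry without bias and with variance at most $2C^4/m$.

*Proof.* For each $s\le T$, let $2^j$ be the largest power of two dividing $s$. Draw $\xi_s\sim N(0,I)$. Compute $P_{\tau,s}\xi_s$ for $s\le\tau<s+2^j$, stopping at $T$, and $P_{s,t}^\top\xi_s$ for $s-2^j<t\le s$. Steps with $j=0$ need no products. For each $j\ge1$, the corresponding steps need at most $2T$ products in total.

Given $t\le\tau$, choose $s\in[t,\tau]$ with the largest $j$. The numbers $s\pm2^j$ are multiples of $2^{j+1}$, so they lie outside $[t,\tau]$. We can therefore form
$$\langle\lambda_\tau,P_{\tau,s}\xi_s\rangle\,\langle P_{s,t}^\top\xi_s,v_t\rangle .$$
This is a product of two centred, jointly Gaussian variables with covariance $\mathcal I(t,\tau)$ and variances at most $C^2$. Its variance is at most $2C^4$. Average $m$ independent copies. ∎

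**Non-expansive loops.** Let a probe follow $x_t=J_tx_{t-1}+\xi_t$ from $x_0=0$, with standard Gaussian noise, as in unscaled UORO (Tallec and Ollivier, 2018). Then $\langle\lambda_\tau,x_\tau\rangle\langle\xi_t,v_t\rangle$ is unbiased for (1). However, its variance is at least $\tau$ when $J_t=I$ and $\lambda_\tau,v_t$ are unit vectors.

The fluctuation–dissipation principle (Kubo, 1966) suggests injecting only the covariance that step $t$ removes, namely $I-J_tJ_t^\top$. We generate such noise with three products in expectation. Let
$$p_j(s)=\tfrac12\big(1-\mathrm{Ch}_{2^j}(2s-1)\big),$$
where $\mathrm{Ch}_k$ is the Chebyshev polynomial of degree $k$. Thus $p_j(\cos^2\theta)=\sin^2(2^j\theta)$.

> **Algorithm 1 (one probe)**
> 1. Draw $x_0\sim N(0,I)$.
> 2. For $t=1,\dots,T$:
>    - Independently draw $\xi_t\sim N(0,I)$ and an integer $j_t\ge0$ with $\Pr(j_t=j)=\frac34\,4^{-j}$.
>    - Set $x_t=J_tx_{t-1}+A_t\xi_t$, where $A_t=\sqrt{4/3}\;p_{j_t}(J_tJ_t^\top)$.
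>    - Record $\langle x_t,v_t\rangle$ and $\langle\lambda_t,x_t\rangle$.
> 3. Estimate $\mathcal I(t,\tau)$ by $\langle\lambda_\tau,x_\tau\rangle\langle x_t,v_t\rangle$.

**Theorem 2.** Suppose $\|J_t\|\le1$ for all $t$. The average of $m$ independent probes is unbiased for every entry, and
$$\operatorname{Var}\widehat{\mathcal I}(t,\tau)\le\frac7m\,\|\lambda_\tau\|^2\|v_t\|^2 .$$
It uses $4mT$ products in expectation and never revisits an earlier step. It stores $O(m)$ state vectors, plus $2m$ scalars per step.

*Proof.* Iterating $\sin^2\theta=\sin^4\theta+\frac14\sin^22\theta$ gives
$$\sin^2\theta=\sum_{j\ge0}4^{-j}\sin^4(2^j\theta).$$
Write each eigenvalue of $J_tJ_t^\top$ as $\cos^2\theta$. Then $\mathbb EA_t^2=I-J_tJ_t^\top$ and $\|A_t\|^2\le4/3$. By induction $\mathbb Ex_tx_t^\top=I$. Later noise is centred and independent of $x_t$, so $\mathbb Ex_\tau x_t^\top=P_{\tau,t}$. This proves unbiasedness.

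Fix a unit vector $u$ and put $\mu_s=P_{t,s}^\top u$. Given the integers $j_s$, the variable $\langle u,x_t\rangle$ is centred Gaussian with variance
$$V=\|\mu_0\|^2+\sum_{s=1}^t\|A_s\mu_s\|^2 .$$
The summands are independent and lie in $[0,4/3]$, and $\mathbb EV=1$. Hence $\operatorname{Var}V\le4/3$, and $\mathbb E\langle u,x_t\rangle^4=3\,\mathbb EV^2\le7$. Cauchy–Schwarz now gives the variance bound.

The Chebyshev recurrence applies $p_j(J_tJ_t^\top)$ using $2^{j+1}$ products and $O(1)$ vectors. The expected cost per step and probe is $1+\sum_j\frac34\,4^{-j}\,2^{j+1}=4$. ∎

**Further lower bounds.** Theorem 2 has the optimal order. Moreover, its change of error scale from $\|g\|\|\phi_t^{(\tau)}\|$ to $\|\lambda_\tau\|\|v_t\|$ cannot be undone at subquadratic cost.

**Proposition 3.** The following hold on non-expansive instances.

(a) For $T^{-1/2}\le\varepsilon\le1/2$, every $\varepsilon$-accurate algorithm has cost at least $T/(27\varepsilon^2)$.

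(b) Let $T\ge3$ and $\rho<1$. An algorithm with mean squared error at most $\rho\|g\|^2\|\phi_t^{(\tau)}\|^2$ in every entry has cost at least $(1-\rho)\lfloor T/3\rfloor\,T/3$.

*Proof.* See Appendix B. ∎

At one checkpoint, Lemma 1 of Kaissis et al. (2026) is the guarantee in (b) with $\rho=4/m^2+6/m$, where $m$ is the sketch dimension. For $m\ge8$, one backward pass per horizon is therefore within a constant factor of the cheapest way to achieve it.

## 4 The hard loop

We adapt the idea behind Foguel's power-bounded operator that is not similar to a contraction (Foguel, 1964; Halmos, 1964). One part of the state is coupled to another at geometrically separated distances. Each register then takes part in up to about $\log T$ couplings, yet any single propagator $P_{\tau,t}$ contains at most one of them.

**Registers.** Fix integers $L,D$ and put $M=4\cdot3^{L-1}$. Assume $2MD\le T$. The state space is the orthogonal sum of input registers $X_1,\dots,X_M$ and output registers $Y_1,\dots,Y_M$, each a copy of $\mathbb R^D$.

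The registers form the vertex set $\mathcal V$ of a bipartite graph with edges
$$\mathcal E=\big\{(X_{c-\Delta},Y_{c+\Delta}):\ \Delta\in\{1,3,9,\dots,3^{L-1}\},\ \Delta<c\le M-\Delta\big\}.$$
We call $c$ the *centre* of the edge. All degrees are at most $L$, and $|\mathcal E|\ge LM/2=L|\mathcal V|/4$.

Each edge $e$ carries a public orthogonal matrix $N_e$. Each register $Z$ carries hidden orthogonal matrices $U_{Z,1},\dots,U_{Z,D}$.

**Schedule.** Divide the first $2MD$ steps into $M$ consecutive cells of $2D$ steps. Write $(c,s)$ for step $s$ of cell $c$. For $1\le i\le D$, the diagonal blocks of the Jacobian and the vectors $v,\lambda$ are as follows.

| Step | Block on $X_c$ | Block on $Y_c$ | $v$ | $\lambda$ |
|---|---|---|---|---|
| $(c,i)$ | $I$ | $U_{Y_c,i}$ | $e_i\in X_c$ | $0$ |
| $(c,D+i)$ | $U_{X_c,i}$ | $I$ | $0$ | $e_i\in Y_c$ |

Throughout cell $c$, the diagonal block is zero on $X_k$ for $k>c$ and on $Y_k$ for $k<c$. It is the identity on all remaining registers.

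The only off-diagonal blocks occur at the steps $(c,1)$. There, every edge $e=(X,Y)$ with centre $c$ contributes the block $\delta N_e:X\to Y$. At any steps after the last cell, set $J=0$ and $v=\lambda=0$.

For input registers put $R_X=U_{X,D}\cdots U_{X,1}$. For output registers put $R_Y^\top=U_{Y,D}\cdots U_{Y,1}$.

**Lemma 1.** Every such instance is $(1+\delta)$-stable. For each edge $e=(X_k,Y_l)$ and $1\le i,j\le D$,
$$\mathcal I\big((k,i),(l,D+j)\big)=\delta\,(G_e)_{ji},\qquad G_e:=R_{Y_l}^\top N_eR_{X_k}. \tag{2}$$

*Proof.* Nothing flows from an output register to an input register. A path through the registers therefore uses at most one coupling. The vector $e_i\in X_k$ reaches $Y_l$ only by being multiplied successively by $R_{X_k}$, $\delta N_e$ and $R_{Y_l}^\top$. This gives (2).

Empty products, and products containing a step after the last cell, have norm at most $1$. Consider any other product of consecutive Jacobians, with first step in cell $c_1$ and last step in cell $c_2$. Its block-diagonal part has norm at most $1$. Each edge contributes at most one off-diagonal block, of norm at most $\delta$.

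The block of $(X_{c-\Delta},Y_{c+\Delta})$ vanishes unless
$$c-\Delta\le c_1\le c\le c_2\le c+\Delta .$$
The middle inequalities are needed for the product to contain the coupling. Given these, failure of the first inequality means that the first step erases $X_{c-\Delta}$. Failure of the last means that the last step erases $Y_{c+\Delta}$.

For a fixed source $X_k$, the inequalities imply $\Delta\le c_2-k\le2\Delta$. At most one power of three satisfies this. For a fixed target $Y_l$, they imply $\Delta\le l-c_1\le2\Delta$, with the same conclusion. The surviving edges thus form a matching, so the off-diagonal part has norm at most $\delta$. ∎

**Where the logarithm comes from.** Applying a hidden rotation $R_Z$ to one vector costs $D$ products. Resolving entries of size $a$ in $G_e$ requires the directions learned at its two endpoints to have squared overlap of order $1/a^2$ under $N_e$. For suitable $N_e$, a learned direction contributes only a constant amount of overlap across all its edges, on average. A typical register therefore needs order $L/a^2$ directions. Appendices B and C prove these statements.

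## 5 Discussion and future work

In the stated range of accuracies, exact non-expansiveness permits all-horizon attribution at constant overhead per step. Any fixed allowance for transient growth forces a logarithmic overhead. The distinction has practical relevance: Merin (2026) reports one-step Jacobian norms far above $1$ in trained looped models whose backward signals nevertheless shrink.

**Limitations.** The lower bounds are worst-case results for black-box differentiation. The hard loop is a gated, weight-tied block whose dimension grows linearly with $T$. We make no claim that training produces it, and algorithms that inspect the weights of the block fall outside the model. The constants in Theorem 1 are far from optimised, so it should be read asymptotically. The estimators improve on repeated BPTT only when $T$ is large compared with $1/\varepsilon^2$. We report no experiments.

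**Future work.** We have not determined the optimal dependence on $\delta$ as $\delta\to0$, or the tight cost of $(1+\delta)$-stable loops when $\varepsilon<T^{-1/6}$. Summaries of a trajectory, such as its share of late influence, may also be cheaper to track than its individual entries.

## Impact Statement

This work is theoretical. It clarifies the computation needed to audit recurrent models, and we foresee no risks beyond those of data attribution in general.

## A Extended Related Work

**Online credit assignment.** NoBackTrack (Ollivier et al., 2015) and UORO (Tallec and Ollivier, 2018) use random probes to estimate gradients summed over steps. Cooijmans and Martens (2019) write these gradients as sums over the same triangle as (1), and reduce variance by reshaping the injected noise. Theirs is the closest predecessor of Theorem 2. Benzing et al. (2019) prove that one compression step has minimum variance among unbiased Kronecker sums of a given format. Theorem 1 concerns individual entries and places no restriction on the estimator's format. Sampling a single term of a series, as Algorithm 1 does, is a standard debiasing device (Rhee and Glynn, 2015).

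**Matrix-vector lower bounds.** Sun et al. (2019) study the matrix-vector query model. Adaptive lower bounds are known for approximation with a fixed sparsity pattern (Amsel et al., 2024) and for hierarchical approximation (Chen et al., 2024). Those results charge for products with the target matrix. Our algorithms can query each factor separately and inspect every intermediate vector, so those bounds do not apply directly. We know of no earlier superlinear lower bound for estimating (1) to constant additive error under bounded propagators.

**Operator theory and random matrices.** The geometric coupling pattern in Section 4 is Foguel's idea. We add the hidden rotations and the query analysis. Lemma 4 is a finite-dimensional counterpart of a bound for free unitaries that follows from the row-and-column decomposition of Haagerup and Pisier (1993). The conditioning in Lemma 2 is standard; see Rangan et al. (2019).

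## B Overview of Haar matrices under adaptive queries

**Notation.** We write $\Pi_K$ for orthogonal projection onto $K$. The density of one coordinate of a uniform unit vector in $\mathbb R^D$ is $f_D$. A *transcript* consists of an algorithm's random seed and all its queries and answers.

We use two published facts.

**Fact 1** (Meckes, 2019, Theorem 5.17). Let $f$ be a function of independent Haar matrices in $SO(D)$ that is $1$-Lipschitz for the $\ell_2$-sum of Frobenius metrics. Then, for $s>0$,
$$\Pr(f\ge\mathbb Ef+s)\le e^{-(D-2)s^2/24}.$$

**Fact 2** (Eaton, 1989, Chapter 7). Let $q\le p$ and $p+q\le D$. A $p\times q$ block $H$ of a Haar matrix in $O(D)$ has density proportional to $\det(I_q-H^\top H)^{(D-p-q-1)/2}$ on $\{\|H\|<1\}$.

**Lemma 2.** Suppose an algorithm adaptively multiplies vectors by independent Haar matrices $R_Z\in O(D)$ or their transposes. Let $K_Z$ be the span of the answers from $R_Z$ and the vectors submitted to $R_Z^\top$. Then $\dim K_Z$ is at most the number of queries to this matrix, and the transcript determines $\Pi_{K_Z}R_Z$. Given the transcript, the $R_Z$ are independent and uniform subject to these values.

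*Proof.* Each query specifies $R_Z^\top$ on one vector, and these vectors span $K_Z$. For the last claim, use induction on the queries. The next query is determined by the current transcript and involves one matrix. Conditioning on its answer restricts that matrix from a coset of $O(K_Z^\perp)$ to a coset of the subgroup fixing the enlarged $K_Z$. Invariance makes it uniform there, and independence is preserved. The decision to halt is also determined by the transcript. ∎

**Lemma 3.** Suppose an instance is fixed apart from independent Haar matrices $U_{Z,i}$, $1\le i\le\ell$. Suppose that these occur only as blocks of Jacobians, with at most one such block in each Jacobian. An algorithm of cost $Q$ can then be simulated using at most $Q/\ell$ expected queries to the matrices $U_{Z,\ell}\cdots U_{Z,1}$ and their transposes. The simulation preserves the joint law of these matrices and the output.

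*Proof.* Choose $j$ uniformly from $\{1,\dots,\ell\}$. Sample all $U_{Z,i}$ with $i\ne j$, and define $U_{Z,j}$ implicitly so that the factors multiply to the given Haar matrix. Applying $U_{Z,j}$ or its transpose takes one query. All other blocks are known.

Conditional on any $j$, the factors are independent Haar matrices. Thus $j$ is independent of the simulated run, and each product in that run needs a query with probability at most $1/\ell$. ∎

**Proof of Proposition 3.** Take $1\le D\le T/3$ and state space $\mathbb R^D$. Set $v_i=e_i$ and $\lambda_{T-D+i}=e_i$ for $i\le D$, with all other vectors zero. Let the middle $T-2D\ge T/3$ Jacobians be independent Haar matrices, and let the others be the identity. The table contains every entry of their product $R$.

By Lemma 3, an algorithm of cost $Q$ yields an estimate $\widehat R$ using at most $3Q/T$ expected queries to $R$. By Lemma 2, the posterior mean of $R$ is $\Pi_KR$. Hence
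$$\mathbb E\|\widehat R-R\|_F^2\ \ge\ D-\mathbb E\dim K\ \ge\ D-3Q/T .$$

For (a), take $D=\lfloor1/(3\varepsilon^2)\rfloor\ge1/(6\varepsilon^2)$. The left side is at most $D^2\varepsilon^2\le D/3$. Therefore $Q\ge2DT/9\ge T/(27\varepsilon^2)$.

For (b), take $D=\lfloor T/3\rfloor$ and use one trainable parameter with $g=1$. Then $\|g\|\|\phi_t^{(\tau)}\|=|\mathcal I(t,\tau)|$, so the left side is at most $\rho D$. Rearranging gives the claim. ∎

## C Proof of Theorem 1

The argument has four steps.

1. We choose the $N_e$ so that low-dimensional subspaces have small total overlap across the edges.
2. We show that small overlap leaves the sign of an entry uncertain, even far in the tail of its distribution.
3. We deduce a lower bound on queries to the matrices $R_Z$.
4. We convert it into a lower bound on Jacobian products.

Throughout, $(\mathcal V,\mathcal E)$ is the graph of Section 4.

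### C.1 Choosing the couplings

**Lemma 4.** Let $r\ge1$ be an integer and $D\ge\max(12,Lr)$. There are orthogonal matrices $N_e$ such that, for all subspaces $(K_Z)_{Z\in\mathcal V}$ of dimension at most $r$,
$$\sum_{e=(X,Y)}\|\Pi_{K_Y}N_e\Pi_{K_X}\|_F^2\le324\,r|\mathcal V| .$$

*Proof.* Draw the $N_e$ independently from Haar measure on $SO(D)$. For matrices $A_Z\in\mathbb R^{D\times r}$ with $\|A_Z\|\le1$, put
$$f(A)=\Big(\sum_{e=(X,Y)}\|A_Y^\top N_eA_X\|_F^2\Big)^{1/2}.$$
For fixed $A$, this is $1$-Lipschitz in $(N_e)$. Also,
$$\mathbb Ef(A)^2=\sum_{(X,Y)\in\mathcal E}\frac{\|A_X\|_F^2\|A_Y\|_F^2}{D}\le\frac{|\mathcal E|r^2}{D}\le r|\mathcal V| .$$
By Fact 1, $f(A)>9\sqrt{r|\mathcal V|}$ has probability at most $\exp(-\frac83(D-2)r|\mathcal V|)$.

The volume bound gives a $1/4$-net of the admissible tuples $A$, in the norm $\max_Z\|A_Z\|$, with at most $9^{Dr|\mathcal V|}$ points. For $D\ge12$ we have $\frac83(D-2)>D\ln9$. Some choice of $(N_e)$ therefore satisfies $f\le9\sqrt{r|\mathcal V|}$ on the whole net.

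The function $f$ is the norm of a map that is bilinear in the input tuple and the output tuple. Replacing these tuples in turn by their net approximations gives
$$\sup f\le9\sqrt{r|\mathcal V|}+\tfrac12\sup f .$$
Thus $\sup f^2\le324\,r|\mathcal V|$. Finally, take $A_Z$ to be an orthonormal basis of $K_Z$, padded with zero columns. ∎

### C.2 The posterior of one entry

A typical entry of $G_e$ has size $D^{-1/2}$, far below the accuracy we ask for. We therefore need a multiplicative bound on the posterior density that remains valid in its tails.

**Lemma 5.** Let $r\ge1$ be an integer, and let $K,K'\subset\mathbb R^D$ have dimension at most $r$. For $\alpha\in K$ and $\beta\in K'$, put
$$\Phi=\langle\alpha,\beta\rangle^2+\|\Pi_{K'}\alpha\|^2+\|\Pi_K\beta\|^2 .$$
Let $u,u'$ be independent and uniform on the sets of unit vectors satisfying $\sqrt D\,\Pi_Ku=\alpha$ and $\sqrt D\,\Pi_{K'}u'=\beta$, respectively. If
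$$\|\alpha\|^2+\|\beta\|^2+r\le\sqrt D/40,\qquad|b|\le1/2,\qquad b^2\Phi\le1,$$
then the density of $\langle u,u'\rangle$ at $b$ is at least $f_D(b)/200$.

*Proof.* Choose a subspace $W\supseteq K+K'$ of dimension $p=2r$. First take $u,u'$ independent and uniform on the whole sphere, and put $z=\sqrt D\,\Pi_Wu$ and $z'=\sqrt D\,\Pi_Wu'$. Let $\pi_b$ be the density of $(z,z')$ given $\langle u,u'\rangle=b$. Let $q_K$ be the density of $\sqrt D\,\Pi_Ku$.

The joint density of $(z,z',\langle u,u'\rangle)$ is $f_D(b)\pi_b(z,z')$. It also equals $q_W(z)q_W(z')$ times the density of $\langle u,u'\rangle$ given $(z,z')$. Both expressions are continuous for $\|z\|,\|z'\|<\sqrt D$ and $|b|<1$, so they agree everywhere there. For every admissible $(\alpha,\beta)$, the density in the statement is therefore
$$f_D(b)\,\frac{\iint\pi_b(\alpha+\zeta,\beta+\zeta')\,d\zeta\,d\zeta'}{q_K(\alpha)\,q_{K'}(\beta)}, \tag{3}$$
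where $\zeta$ ranges over $W\cap K^\perp$ and $\zeta'$ over $W\cap K'^\perp$. We compare each part of (3) with a Gaussian density.

*The denominator.* With $k=\dim K$,
$$q_K(\alpha)=\frac{\Gamma(D/2)}{\Gamma((D-k)/2)\,(\pi D)^{k/2}}\Big(1-\frac{\|\alpha\|^2}{D}\Big)^{(D-k-2)/2}.$$
The prefactor is at most $(2\pi)^{-k/2}$, because $(\log\Gamma)'(x)\le\log x$. Also $e^{(k+2)\|\alpha\|^2/(2D)}\le2$. Thus $q_K(\alpha)$ is at most twice the standard Gaussian density at $\alpha$. The same holds for $q_{K'}(\beta)$.

*The integrand.* Given $\langle u,u'\rangle=b$, we can write $u=o_1$ and $u'=bo_1+\sqrt{1-b^2}\,o_2$ for a uniform orthonormal pair $(o_1,o_2)$. By Fact 2, the $p\times2$ matrix $H=\sqrt D\,\Pi_W(o_1,o_2)$ has density
$$c_{D,p}\det(I_2-H^\top H/D)^{(D-p-3)/2}.$$
On its support, the determinant lies between $1-\|H\|_F^2/D$ and $e^{-\|H\|_F^2/D}$. Integrating the upper bound gives
$$c_{D,p}\ge(2\pi)^{-p}\big(1-(p+3)/D\big)^p\ge\tfrac12(2\pi)^{-p},$$
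since $p(p+3)\le10r^2\le D/2$.

Now suppose $\|H\|_F^2\le\sqrt D$. The lower bound on the determinant, together with $\ln(1-s)\ge-s-s^2$ for $0\le s\le1/2$, shows that the density of $H$ is at least $\frac12e^{-1/2}>0.3$ times the standard Gaussian density.

Let $\gamma_b$ be the centred Gaussian density on $W\oplus W$ with covariance
$$\Sigma=\begin{pmatrix}I&bI\\ bI&I\end{pmatrix},$$
whose spectrum lies in $[1/2,3/2]$. Changing variables from $H$ to $(z,z')$ gives
$$\pi_b\ge0.3\,\gamma_b\quad\text{on}\quad\Omega=\{\|z\|^2+\|z'\|^2\le\sqrt D/2\}. \tag{4}$$

*The integral.* Let $\bar\gamma_b$ be the density of $(\Pi_Kz,\Pi_{K'}z')$ under $\gamma_b$, and condition this pair to equal $\omega=(\alpha,\beta)$. The conditional mean of $(z,z')$ has norm at most $\|\Sigma\|\|\Sigma^{-1}\|\|\omega\|\le3\|\omega\|$. Its conditional covariance has trace at most $\operatorname{tr}\Sigma=4r$. Its conditional second moment is thus at most $9\|\omega\|^2+4r\le\sqrt D/4$.

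By Markov's inequality, $\Omega$ has conditional probability at least $1/2$. By (4), the integral in (3) is at least $0.15\,\bar\gamma_b(\omega)$.

*The Gaussian ratio.* The covariance of $\bar\gamma_b$ is $I+bS$, where $S(\alpha,\beta)=(\Pi_K\beta,\Pi_{K'}\alpha)$. The operator $S$ is symmetric, has trace zero, and has norm at most $1$. Hence
$$\det(I+bS)\le1,\qquad(I+bS)^{-1}\preceq I-bS+2b^2S^2 .$$
Using $b^2\Phi\le1$, we obtain
$$\ln\frac{\bar\gamma_b(\omega)}{\bar\gamma_0(\omega)}\ge b\langle\alpha,\beta\rangle-b^2\|S\omega\|^2\ge-2 .$$
The denominator of (3) is at most $4\bar\gamma_0(\omega)$. So (3) is at least $0.15\,e^{-2}f_D(b)/4\ge f_D(b)/200$. ∎

### C.3 Queries to the hidden rotations

**Lemma 6.** Let $0<a\le1/4$, and suppose that
$$r:=\Big\lfloor\frac{L}{2^{17}a^2}\Big\rfloor\ge1,\qquad D\ge\max\big((680r)^2,\,Lr\big). \tag{5}$$
Fix the $N_e$ from Lemma 4, and let the $R_Z$ be independent Haar matrices in $O(D)$. Suppose an algorithm makes at most $r|\mathcal V|/16$ expected queries to them and guesses the sign of every entry of every $G_e$. Then, for some fixed $(e,i,j)$,
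$$\Pr\big(\text{the guess for }(G_e)_{ji}\text{ is wrong}\ \big|\ a\le|(G_e)_{ji}|\le2a\big)\ge\frac1{800}.$$

*Proof.* Take the subspaces $K_Z$ from Lemma 2. For $e=(X,Y)$ and $1\le i,j\le D$, set
$$K=N_eK_X,\qquad K'=K_Y,\qquad u=N_eR_Xe_i,\qquad u'=R_Ye_j .$$
Then $(G_e)_{ji}=\langle u,u'\rangle$. The vectors $\alpha_i=\sqrt D\,\Pi_Ku$ and $\beta_j=\sqrt D\,\Pi_{K'}u'$ are determined by the transcript. Given the transcript, $u$ and $u'$ are independent and uniform subject to these projections, as in Lemma 5.

Orthogonality gives, for every transcript,
$$\frac1D\sum_i\alpha_i\alpha_i^\top=\Pi_K,\qquad\frac1D\sum_j\beta_j\beta_j^\top=\Pi_{K'} .$$
Averaging over $(i,j)$, the mean of $\|\alpha_i\|^2+\|\beta_j\|^2$ is therefore $\dim K+\dim K'$. Each of the three terms of $\Phi$ has mean
$$\operatorname{tr}(\Pi_K\Pi_{K'})=\|\Pi_{K_Y}N_e\Pi_{K_X}\|_F^2 .$$

Call a register *heavy* if $\dim K_Z>r$, and call an edge *light* if neither endpoint is heavy. Choose $(e,i,j)$ uniformly and independently of the run. We bound three bad events.

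1. *The edge is not light.* The expected number of heavy registers is at most $|\mathcal V|/16$. Each meets at most $L$ of the at least $L|\mathcal V|/4$ edges. This event has probability at most $1/4$.

2. *The edge is light and $\|\alpha_i\|^2+\|\beta_j\|^2>16r$.* By Markov's inequality, this has probability at most $1/8$.

3. *The edge is light and $4a^2\Phi>1$.* Apply Lemma 4, replacing the subspaces at heavy registers by zero. This is valid for adaptively chosen subspaces, because the lemma holds for all subspaces simultaneously. It gives
$$\mathbb E[\Phi\,\mathbf 1_{\text{light}}]\le\frac{3\cdot324\,r|\mathcal V|}{|\mathcal E|}\le\frac{3888\,r}{L}.$$
The probability is therefore at most $15552\,a^2r/L<1/8$.

Hence some fixed $(e,i,j)$ avoids all three events with probability at least $1/2$. Whether it does so is determined by the transcript.

For such transcripts, $17r\le\sqrt D/40$ ensures that Lemma 5 applies to every $|b|\le2a$. Put $\sigma=\int_a^{2a}f_D(b)\,db>0$. Each of the intervals $[a,2a]$ and $[-2a,-a]$ then has posterior probability at least $\sigma/200$, and the guess is wrong on one of them.

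The probability of a wrong guess together with $a\le|(G_e)_{ji}|\le2a$ is thus at least $\sigma/400$. The conditioning event has probability $2\sigma$, which proves the claim. ∎

### C.4 Counting Jacobian products

Let $L$ be the largest integer with $M=4\cdot3^{L-1}\le T^{1/4}$. Put
$$D=\lfloor T/(2M)\rfloor,\qquad a=2\varepsilon/\delta\le1/4 .$$
For large $T$ we have $L=\Theta(\log T)$, $MD\ge T/3$ and $D\ge T^{3/4}/3$. The integer $r$ in (5) satisfies
$$\lfloor L/2^{13}\rfloor\le r\le LT^{1/3}.$$
Since $2/3<3/4$, condition (5) holds once $T$ exceeds an absolute constant.

Use the instance of Section 4, with the $N_e$ from Lemma 4 and independent Haar matrices $U_{Z,i}$. Its dimension is $2MD\le T$. By Lemma 1, every realisation is $(1+\delta)$-stable.

Suppose an algorithm as in Theorem 1 has cost $Q$. Take entrywise majorities over $k_0$ independent runs, where $k_0$ is an absolute constant large enough to reduce the error probability to $1/1000$. By (2), this guarantee covers every entry of every $G_e$ of magnitude at least $a$.

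Lemma 3, with $\ell=D$, simulates the resulting algorithm using at most $k_0Q/D$ expected queries to the $R_Z$. Since $1/1000<1/800$, Lemma 6 forces
$$\frac{k_0Q}{D}>\frac{r|\mathcal V|}{16}=\frac{rM}{8}.$$
Because $r\ge1$, we have $r\ge L/(2^{18}a^2)=\delta^2L/(2^{20}\varepsilon^2)$. Therefore
$$Q\ \ge\ \frac{rT}{24k_0}\ \ge\ c_0\,\delta^2\,\frac{T\log T}{\varepsilon^2}.$$

Finally, an $\varepsilon$-accurate estimate has error less than $2\varepsilon$ with probability at least $3/4$. Its sign therefore meets the hypothesis of the theorem. ∎
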